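# The Worst-Case Price of Optimization as Estimation in Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

GP-UCB, GP-PI and the estimation strategy EST of Wang, Zhou and Jegelka differ only in one number per round, a target that stands in for the maximum of the function. We determine, up to logarithmic factors, how far from Bayes-optimal the best choice of targets can be. The prior is a correctly specified centered Gaussian process with variance at most one, and the noise has unit variance.

For every horizon $T$ and every order of the information gain $\gamma_T$ between $1$ and $T$, we construct a finite candidate set $\mathfrak X$ for the linear kernel on which all targets give Bayesian cumulative regret $\Omega(\sqrt{T\gamma_T\log|\mathfrak X|})$. This includes targets chosen with knowledge of the function. The optimal regret on the same set is $\tilde O(\sqrt{T/\gamma_T})$. For the squared exponential kernel, we construct a finite set in dimension $O(\log T)$ on which all targets give linear regret if the first query is the origin, while the optimal regret is $T^{o(1)}$. A polynomial gap also occurs for one fixed prior at all large horizons. Conversely, an explicit choice of targets is within a factor $O((\gamma_T+\log T)\log T)$ of optimal for every prior in this setting with continuous paths on a compact domain.

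## 1 Introduction

A Bayesian optimization method uses a Gaussian process (GP) model to decide where to evaluate an unknown function $f$. Wang, Zhou and Jegelka [1] observed that several popular methods share one form. Each fixes a target $\hat m_t$ and evaluates the point most likely to exceed it. Their strategy EST uses an estimate of $\max f$ as the target. They bound its expected cumulative regret by a multiple of $\nu_{t^*}\sqrt{T\gamma_T}$, provided that $\hat m_t\ge\max f$. Here $\nu_{t^*}$ is the largest exploration coefficient induced by the targets.

This view suggests that better estimates lead to better optimizers, and later work has proposed several other targets. It also raises a question about the whole family. If the target could be tuned perfectly in every round, how close would the regret come to that of the Bayes-optimal strategy?

In this paper, we show that the worst-case ratio between the two is $\gamma_T$, up to logarithmic factors. Our lower bounds allow an oracle that knows $f$ to choose the targets, so they cover the true maximum and every estimate of it. The examples contain a cluster of correlated points whose best member is very good and cheap to find. Other points screen the cluster: whatever the target, one of them looks better than every member of the cluster. We give such examples for the linear kernel (Theorem 3.1), for the squared exponential kernel with a prescribed first query (Theorem 3.5), and for a prior that does not depend on the horizon (Theorem 3.6).

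The matching upper bound (Theorem 4.1) comes from a small change to EST. We divide the distance to the expected maximum by the posterior variance plus $1/t$, where EST divides by the standard deviation.

**Related work.** Regret bounds of order $\sqrt{T\gamma_T}$, up to logarithms, originate with Srinivas et al. [2]. Sampling the target from the posterior was proposed in [3] and analyzed by Takeno et al. [4]. For the squared exponential kernel on a box of fixed dimension, Zheng [5] tunes GP-UCB to within a factor $O(\log\log T)$ of the optimal Bayesian regret. Our results show that no tuning has a comparable guarantee for general priors.

The negative results we know of restrict the tuning. A constant exploration coefficient can give linear Bayesian regret [6]. For functions in a reproducing kernel Hilbert space (RKHS), Wang and Zhang [7] show that polynomially growing optimism is suboptimal under a uniform confidence assumption. Xu [8] separates two standard GP-UCB schedules polynomially from the minimax regret, using a cloud of distracting points related in spirit to our screens. Russo and Van Roy [9] and Lattimore and Szepesvári [10] show that optimistic methods can neglect informative actions. Our lower bounds hold on average under the true prior, for arbitrary real coefficients that may depend on $f$.

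Ma and Scarlett [11] prove a minimax lower bound of order $\sqrt{T\gamma_T/\log T}$ over the RKHS ball. It applies to all algorithms, so it does not separate one family from the rest.

### 1.1 Background and Notation

Let $\mathfrak X$ be a compact metric space, possibly finite. Let $f\sim GP(0,k)$ have continuous paths, with $0<k(x,x)\le1$. Round $t$ returns $y_t=f(x_t)+\epsilon_t$, where $\epsilon_t$ is fresh $\mathcal N(0,1)$ noise. For data $\mathfrak D_t=\{(x_i,y_i)\}_{i\le t}$ with kernel matrix $K_t$, put
$$\mu_t(x)=k_t(x)^{\top}(K_t+I)^{-1}y_{1:t},\qquad \sigma_t^2(x)=k(x,x)-k_t(x)^{\top}(K_t+I)^{-1}k_t(x),$$
where $k_t(x)=[k(x_i,x)]_{i\le t}$. Note that $\sigma_t>0$. We drop the subscript $t-1$ when the round is clear.

The Bayesian cumulative regret is
$$\mathrm{BR}_T=\mathbb E\sum_{t=1}^T\big(\max f-f(x_t)\big).$$
A strategy is *ordinary* if $x_t$ depends only on $\mathfrak D_{t-1}$ and independent randomness. We write $\mathrm{OPT}_T$ for the infimum of $\mathrm{BR}_T$ over ordinary strategies.

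The information gain is $\gamma_T=\max\frac12\log\det(I+K_T)$, where the maximum is over all sequences of $T$ points. Every sequence satisfies [2, Lemmas 5.3 and 5.4]
$$\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le \frac{2\gamma_T}{\log 2}\le 3\gamma_T.\tag{1}$$
Information gain is subadditive over sums of kernels and over unions of candidate sets. A kernel of rank at most $d$ with variances at most $b^2$ has
$$\gamma_T\le\tfrac d2\log(1+Tb^2/d)\le Tb^2/2.\tag{2}$$

We also use Gaussian concentration [12]. A $b$-Lipschitz function of a standard normal vector has variance at most $b^2$. It deviates from its mean by more than $u$ in a given direction with probability at most $e^{-u^2/(2b^2)}$. Both statements extend to the maximum of a continuous GP with any mean and variances at most $b^2$. The expected maximum of $N$ centered Gaussians with variances at most $b^2$ is at most $b\sqrt{2\log N}$.

### 1.2 Existing methods for GP optimization

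**GP-UCB** maximizes $\mu+\lambda_t\sigma$ for a coefficient $\lambda_t$.

**GP-PI and EST** minimize $(\hat m_t-\mu)/\sigma$. In EST, $\hat m_t$ is $\mathbb E[\max f\mid\mathfrak D_{t-1}]$ or an approximation of it.

**PIMS** [4] uses the same rule, with $\hat m_t$ the maximum of a posterior sample. On a finite set it satisfies
$$\mathrm{BR}_T\le\sqrt{6T\gamma_T\log(e|\mathfrak X|)}.\tag{3}$$
We recall the argument of [4], since we need it for nonstationary kernels. Let $\lambda_t=\min_x(\hat m_t-\mu(x))/\sigma(x)$. The expected regret of round $t$ equals $\mathbb E[\lambda_t\sigma_{t-1}(x_t)]$. A union bound gives $\Pr[\lambda_t>u]\le|\mathfrak X|e^{-u^2/2}$ for $u\ge0$, so $\mathbb E(\lambda_t)_+^2\le2\log(e|\mathfrak X|)$. Cauchy–Schwarz and (1) give (3).

## 2 Optimization with a target

A *target strategy* chooses a number $\hat m_t\in\mathbb R$ in each round and evaluates
$$x_t\in\arg\min_{x\in\mathfrak X}\frac{\hat m_t-\mu_{t-1}(x)}{\sigma_{t-1}(x)}.\tag{4}$$
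Let $\lambda_t$ be the minimum value. The target may depend on the past, on independent randomness, and on $f$ itself. In all cases $\mu_{t-1}$ and $\sigma_{t-1}$ are given by the formulas of Section 1.1.

Ties may be resolved arbitrarily, with one exception. When $\lambda_t=0$, a tied point of largest variance is taken. Without some such convention, the target $\hat m_1=0$ would make all points tie, and the oracle could name the maximizer.

### 2.1 Connections to GP-UCB and GP-EI

We have $\mu+\lambda_t\sigma\le\hat m_t$, with equality exactly at the minimizers in (4). Hence $x_t$ maximizes $\mu+\lambda_t\sigma$. Conversely, a coefficient $\lambda\in\mathbb R$ is realized by the target $\max(\mu+\lambda\sigma)$. This is the equivalence in [1, Lemma 2.1].

Expected improvement (GP-EI) over any threshold is also a target strategy. It is a convex function of $(\mu,\sigma)$ with positive partial derivatives. A point that maximizes it also maximizes its tangent plane at that point, and therefore maximizes $\mu+\lambda\sigma$ for some $\lambda>0$. Related geometric descriptions appear in [13].

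### 2.2 A variance-scaled version of EST

Let $\bar m_t=\mathbb E[\max f\mid\mathfrak D_{t-1}]$. We define $\mathrm{EST}^2$ to evaluate a point attaining
$$\kappa_t=\min_{x\in\mathfrak X}\frac{\bar m_t-\mu_{t-1}(x)}{\sigma^2_{t-1}(x)+1/t},\tag{5}$$
with ties resolved as a function of the data. Note that $\kappa_t\ge0$. Bonuses proportional to the variance were considered in [14], and ratios of regret to information underlie information-directed sampling [9].

**Proposition 2.1.** *$\mathrm{EST}^2$ can be implemented as an ordinary target strategy.*

*Proof.* The minimizers in (5) are exactly the maximizers of $\mu+\kappa_t\sigma^2$. Let $a$ be one of them and put $\lambda=2\kappa_t\sigma(a)$. Then
$$\mu(x)+\lambda\sigma(x)=\big[\mu(x)+\kappa_t\sigma^2(x)\big]-\kappa_t\big(\sigma(x)-\sigma(a)\big)^2+\kappa_t\sigma^2(a).$$
Each of the three terms is maximal at $a$. So every maximizer of the left side maximizes the bracket. The target $\mu(a)+\lambda\sigma(a)$ therefore selects a minimizer in (5). ∎

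## 3 Regret Lower Bounds

### 3.1 The linear kernel

For the kernel $k(x,x')=\langle x,x'\rangle$, we write $f(x)=\langle\theta,x\rangle$, where $\theta$ has independent standard normal coordinates.

**Theorem 3.1.** *Let $T\ge3$ and $1\le D\le T$ be integers. There is a finite subset $\mathfrak X$ of a Euclidean unit ball, with $\log|\mathfrak X|=\Theta(\log T)$, on which the linear kernel has $D/5\le\gamma_T\le D/2$ and every target strategy satisfies*
$$\mathrm{BR}_T\ge\tfrac13\sqrt{T\gamma_T\log|\mathfrak X|}.$$
*On the same set, $\mathrm{OPT}_T=O\big(\sqrt{T/\gamma_T}\,\log^{11/2}T\big)$. All constants are absolute.*

On these sets, an oracle choice of targets improves on the general bound (3) by at most a constant factor. The optimal strategy improves on it by a factor $\Omega(\gamma_T/\log^5T)$.

The construction uses the *block* $\mathfrak B(s,D,m)=\mathfrak S\cup\mathfrak C\subset\mathbb R^D\times\mathbb R^m$. Its *screen* and its *cube* are
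$$\mathfrak S=\{\pm2se_i:1\le i\le D\}\cup\{\pm\tfrac s2e_1\},\qquad \mathfrak C=\{0\}\times\{\pm s/\sqrt m\}^m.$$
We always take $m\ge100\log(2D)$, which implies $|\mathfrak B|\le e^m$. The proof of Theorem 3.1 rests on three lemmas, whose proofs are in the supplement.

**Lemma 3.2 (The cube is never selected).** *Consider the linear kernel on $\mathfrak Z\times\mathfrak B(s,D,m)$, where $\mathfrak Z\subset\ell^2$ is compact and may be $\{0\}$. Whatever the targets and the observed values, the second component of $x_t$ lies in $\mathfrak S$ for all $t\le D/(4s^2)$.*

**Lemma 3.3 (The cube is better).** *On $\mathfrak B(s,D,m)$, the difference $\xi=\max_{\mathfrak S}f-\max_{\mathfrak C}f$ satisfies $\mathbb E\xi\le-s\sqrt m/2$ and $\mathbb E\xi_+\le3se^{-m/40}$.*

**Lemma 3.4 (The cube is easy).** *Let $T\ge3$ and $m\ge\log T$. Let $f(v)=w\langle\theta,v\rangle+h(v)$ be a centered GP on $\{\pm1\}^m$ with variances at most one, where $w>0$ and $h$ is independent of the standard normal vector $\theta$. If its information gain is $\gamma_T$, then $\mathrm{OPT}_T=O(m^2(1+\gamma_T)w^{-1}\log T)$.*

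*Proof (Theorem 3.1).* Take $\mathfrak X=\mathfrak B(s,D,m)$ with $s=\frac12\sqrt{D/T}$ and $m=\lceil100\log(2T)\rceil$. All variances are at most $D/T$, so (2) gives $\gamma_T\le D/2$. Evaluating each point $2se_i$ exactly $\lfloor T/D\rfloor$ times shows that $\gamma_T\ge\frac D2\log\frac32\ge D/5$.

By Lemma 3.2, a target strategy stays in $\mathfrak S$ for all $T$ rounds. Each round then costs at least $-\xi$, and Lemma 3.3 gives
$$\mathrm{BR}_T\ge\tfrac12Ts\sqrt m=\tfrac14\sqrt{TDm}\ge\tfrac13\sqrt{T\gamma_T\log|\mathfrak X|}.$$

For the bound on $\mathrm{OPT}_T$, evaluate only points of $\mathfrak C$. Discarding the screen costs $T\,\mathbb E\xi_+=O(1)$. The cube has information gain $O(m\log T)$ by (2). Lemma 3.4 with $w=s/\sqrt m$ bounds the remaining regret by $O(s^{-1}\log^{11/2}T)$. ∎

### 3.2 The squared exponential kernel

The block uses unequal prior variances. With a stationary kernel, one disappointing evaluation can have the same effect. All points now tie in the first round, so the first query has to be specified. We place it at the center of the box.

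**Theorem 3.5.** *Let $k(x,x')=e^{-\|x-x'\|^2/2}$ and fix $\alpha\in(0,1]$. For all large $T$ there is a finite set $\mathfrak X\subset[-1,1]^d$ containing $0$, with $d=O(\log T)$, such that*
$$\gamma_T=T^{\alpha+o(1)},\qquad \mathrm{OPT}_T=T^{o(1)},$$
*and every target strategy with $x_1=0$ has $\mathrm{BR}_T=\Omega(T^\alpha)$.*

*Proof.* Put $D=\lceil T^\alpha\rceil$, $m=\lceil400\log(T+1)\rceil$ and $d=2m$. Let $V=\{\pm1/\sqrt m\}^m\times\{0\}$. Let $U\subset\{0\}\times\{\pm1\}^m$ consist of $D$ points at pairwise Hamming distance at least $m/4$. Such points exist, since a random choice fails with probability at most $D^2e^{-m/8}<1$. Set $U_0=U\cup\{0\}$ and $\mathfrak X=U_0\cup V$.

Distinct points of $U_0$ have squared distance at least $m$. The kernel matrix $K$ of $U_0$ therefore satisfies $\|K-I\|\le\eta:=De^{-m/2}\le T^{-100}$.

*Information gain.* On $V$, the kernel is
$$k(v,v')=e^{-1}\sum_{p\ge0}\langle v,v'\rangle^p/p!.\tag{6}$$
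Let $q$ be the least integer with $q!\ge T$, so that $q=\Theta(\log T/\log\log T)$. The terms with $p\le q$ have total rank at most
$$\sum_{p\le q}\binom mp\le(em/q)^q=T^{o(1)}.$$
The other terms have total variance at most $1/T$. By (2), the information gain of $V$ is $T^{o(1)}$. That of $U_0$ is $O(D\log T)$, and it is $\Omega(D)$ because $K\succeq I/2$. Thus $\gamma_T=T^{\alpha+o(1)}$.

*Optimal regret.* The term $p=1$ in (6) shows that $f$ on $V$ has the form required by Lemma 3.4, with $w=(em)^{-1/2}$. Evaluating $f$ at the maximizer of this linear part gives
$$\mathbb E\max_Vf\ge wm\sqrt{2/\pi}>0.48\sqrt m.$$
Also $\mathbb E\max_{U_0}f\le\sqrt{2\log(T+1)}<0.08\sqrt m$. By concentration,
$$\max_Vf\ge0.3\sqrt m\quad\text{and}\quad\max_{U_0}f\le0.25\sqrt m\tag{7}$$
with probability at least $1-2T^{-5}$. By Cauchy–Schwarz, restricting all queries to $V$ costs $O(T\sqrt m\,T^{-5/2})=O(1)$. Lemma 3.4 now gives $\mathrm{OPT}_T=T^{o(1)}$.

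*An event of constant probability.* Fix a target strategy with $x_1=0$. Each query is chosen before its noise is drawn. The noises at successive visits to $0$, continued by fresh variables after the last visit, are therefore independent standard normals, independent of $f$. With $Z\sim\mathcal N(0,1)$, the probability that one of their running averages exceeds $1$ is at most
$$\sum_{j\ge1}\Pr[Z>\sqrt j]\le\mathbb EZ_+^2=\tfrac12 .$$
Let $G$ be the event that all of the following hold:

- $f(0)\le-4$, and none of these running averages exceeds $1$;
- the inequalities (7);
- $|f|\le T/2$ on $U_0$, and $|\epsilon_t|\le T/2$ for all $t\le T$.

Then $\Pr[G]\ge\frac12\Pr[Z\le-4]-o(1)$.

*Screening.* We show by induction that on $G$, $x_t\in U_0$ for all $t\le D$. Suppose that $2\le t\le D$ and that all earlier queries lie in $U_0$. Some $u\in U$ has not been evaluated.

Let $N$ be the diagonal matrix of visit counts on $U_0$, and let $b$ be the vector of summed observations. Then $\|b\|\le T^2$. On $U_0$, the regression covariance is $\Sigma=(K^{-1}+N)^{-1}$ and the mean is $\Sigma b$. The resolvent identity gives
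$$\|\Sigma-(I+N)^{-1}\|\le\|\Sigma\|\,\|K^{-1}-I\|\le3\eta.$$
With $(I+N)^{-1}$ in place of $\Sigma$, the point $u$ would have mean $0$ and variance $1$, and the origin would have mean at most $-3/2$. Hence, for large $T$,
$$\mu(0)\le-1,\qquad|\mu(u)|\le0.05,\qquad0.95\le\sigma(u)\le1.$$
Moreover $\sigma^2(0)\le1/2$, since the origin has been evaluated.

Fix $v\in V$ and let $\beta=e^{-1/2}$. For all $x\in U_0$ we have $k(v,x)=\beta k(0,x)$. It follows that
$$\mu(v)=\beta\mu(0)<-0.6,\qquad\sigma^2(v)=1-\beta^2+\beta^2\sigma^2(0).$$
In particular, $0.79<\sigma(v)<0.91$. The function $a\mapsto\sqrt{1-\beta^2+\beta^2a^2}-\beta a$ is decreasing. Its value at $a=1/\sqrt2$ shows that
$$\sigma(v)-\beta\sigma(0)-(1-\beta)>0.08.$$
Write $F=\mu+\lambda_t\sigma$. There are three cases.

- If $\lambda_t\ge0$, then $F(u)>F(v)$, since $u$ has both the larger mean and the larger variance.
- If $-1\le\lambda_t<0$, then $F(u)-F(v)\ge0.55-0.21>0$.
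- If $\lambda_t<-1$, then $\beta F(0)+(1-\beta)F(u)-F(v)\ge-0.05+0.08|\lambda_t|>0$.

So $v$ does not maximize $F$, and the induction is complete. By (7), each of the first $D$ rounds costs at least $0.05\sqrt m\ge1$ on $G$. Therefore $\mathrm{BR}_T\ge D\Pr[G]=\Omega(T^\alpha)$. ∎

### 3.3 One prior for all horizons

The previous examples depend on $T$. Summing independent blocks of different scales removes this dependence.

**Theorem 3.6.** *For every $\alpha\in(0,1)$ there is a compact set $\mathfrak X$ in the unit ball of $\ell^2$ on which the GP with the linear kernel has continuous paths and, as $T\to\infty$,*
$$\gamma_T=O(T^\alpha),\qquad\mathrm{OPT}_T\le T^{1/2+o(1)},$$
*while every target strategy has $\mathrm{BR}_T=\Omega(T^{(1+\alpha)/2}\log T)$. The constants depend only on $\alpha$.*

*Proof.* For $j\ge1$, let
$$D_j=\lceil2^{\alpha j}\rceil,\qquad s_j=c\,2^{-(1-\alpha)j/2},\qquad m_j=200j^2,$$
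where $c\in(0,\frac12]$ is small enough that $\sum_j4s_j^2\le1$. Then $m_j\ge100\log(2D_j)$. Take $\mathfrak X=\prod_j\mathfrak B(s_j,D_j,m_j)$, so that $f=\sum_jf_j$ is a sum of independent block functions. Since $\mathbb E\max|f_j|=O(js_j)$ is summable, the series converges uniformly almost surely. The paths are therefore continuous.

Block $j$ has dimension $D_j+m_j$, which is at least $2^{\alpha j}$ and is $O(2^{\alpha j})$. By (2),
$$\gamma_T=O\Big(\sum_j2^{\alpha j}\log(1+T2^{-j})\Big)=O(T^\alpha).$$

For the lower bound, take $j=\lceil\log_2T\rceil$. Then $T\le D_j/(4s_j^2)$, and Lemma 3.2 applies with $\mathfrak Z$ the product of the other blocks. The regret of a round is the sum of the nonnegative regrets of the blocks. By Lemma 3.3, block $j$ alone contributes at least
$$\tfrac12Ts_j\sqrt{m_j}=\Omega(T^{(1+\alpha)/2}\log T).$$

For the upper bound, let $J_0=\lceil\sqrt{\log T}\rceil$. Choose $J\ge J_0$ with $J=O(\log T)$ and $\sum_{j>J}js_j\le1/T$. Define a finite subset $\mathfrak X'$ by leaving the blocks $j\le J_0$ unrestricted, restricting the blocks $J_0<j\le J$ to their cubes, and fixing one point in each later block. By Lemma 3.3,
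$$\mathbb E\max_{\mathfrak X}f-\mathbb E\max_{\mathfrak X'}f\le\sum_{j>J_0}3s_je^{-5j^2}+O\Big(\sum_{j>J}js_j\Big)=O(1/T).$$
We have $\log|\mathfrak X'|=O(\log^3T)$, and $\mathfrak X'$ spans a space of dimension $O(2^{J_0}+\log^3T)=T^{o(1)}$. By (2) and (3), PIMS on $\mathfrak X'$ has regret at most $T^{1/2+o(1)}$. ∎

## 4 Regret Upper Bound

We now show that the ratio in Theorem 3.1 is the largest possible, up to logarithms.

**Theorem 4.1.** *For every prior as in Section 1.1 and every $T\ge1$, the strategy $\mathrm{EST}^2$ satisfies*
$$\mathrm{BR}_T\le38\,\log(2T+2)\,\big(3\gamma_T+1+\log T\big)\,\mathrm{OPT}_T.$$

The strategy does not use the horizon. The bound has no additive term and does not involve $|\mathfrak X|$. The proof relies on the fact that the minimum in (5) is, up to a logarithm, a lower bound on the regret of every ordinary strategy. This lemma is also proved in the supplement.

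**Lemma 4.2.** *Let $f$ be a GP on $\mathfrak X$ with continuous paths, any mean $\mu$, and standard deviation $\sigma$. Suppose that $\operatorname{Var}(f(x)-f(x'))\le\delta^2$ for all $x,x'$. Put $\bar m=\mathbb E\max f$, and suppose that $\rho=\bar m-\max\mu>0$. Under this law of $f$, every ordinary strategy satisfies, for all $t\ge1$,*
$$\mathrm{BR}_t\ge\frac1{36\log(2+2\delta/\rho)}\,\min_{x\in\mathfrak X}\frac{\bar m-\mu(x)}{\sigma^2(x)+1/t}.$$

*Proof (Theorem 4.1).* Fix an ordinary strategy $\pi$. Let $R(g)$ be its expected regret over $T$ rounds on a fixed function $g$, so that $\mathbb ER(f)=\mathrm{BR}_T(\pi)$. Put $L=\log(2T+2)$.

Let $\delta^2$ be the largest prior variance of a difference $f(x)-f(x')$. The prior is centered, so the first round of $\pi$ costs $\mathbb E\max f$. The pair attaining $\delta$ has expected maximum $\delta/\sqrt{2\pi}$. Hence
$$\delta\le\sqrt{2\pi}\,\mathbb ER(f).\tag{8}$$

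Consider round $t\le T$ of $\mathrm{EST}^2$, and let $\rho_t=\bar m_t-\max\mu_{t-1}$. If $\rho_t\le\delta/T$, evaluating the ratio in (5) at a maximizer of $\mu_{t-1}$ gives $\kappa_t\le t\rho_t\le\delta$. Otherwise, apply Lemma 4.2 to the posterior and to a fresh run of $\pi$. The same $\delta$ is valid, because Gaussian conditioning does not increase variances. In both cases,
$$\kappa_t\le\mathbb E[\delta+36LR(f)\mid\mathfrak D_{t-1}].$$

Put $w_t=\sigma_{t-1}^2(x_t)+1/t$, which is a function of $\mathfrak D_{t-1}$. The conditional expected regret of round $t$ is exactly $\kappa_tw_t$. Therefore
$$\mathrm{BR}_T\le\mathbb E\Big[\big(\delta+36LR(f)\big)\sum_{t=1}^Tw_t\Big].$$
By (1), the sum is at most $3\gamma_T+1+\log T$ on every path. Apply (8), use $\sqrt{2\pi}\le2L$, and take the infimum over $\pi$. ∎

Theorems 3.1 and 4.1, together with Proposition 2.1, give the answer to our question.

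**Corollary 4.3.** *Let $T\ge3$ and $1\le\gamma\le T$. There are absolute constants $c,C>0$ such that*
$$\frac{c\,\gamma}{\log^5T}\;\le\;\sup_{\text{priors}}\;\inf_{\text{target strategies}}\frac{\mathrm{BR}_T}{\mathrm{OPT}_T}\;\le\;C(\gamma+\log T)\log T,$$
*where the supremum is over priors as in Section 1.1 with $\gamma_T\le\gamma$ and $\mathrm{OPT}_T>0$. Both bounds hold whether or not the targets may depend on $f$.*

## 5 Discussion

**The independence approximation.** EST is derived in [1] by treating the function values as independent. The approximation enters twice: in the estimate of the maximum, and in the selection rule (4). Our lower bounds concern the second use. The joint law shows that the cube almost certainly contains the maximizer, but no value of $\hat m_t$ conveys this to a rule that compares marginals. In Theorems 3.1 and 3.5, GP-UCB itself attains our bound on $\mathrm{OPT}_T$ once the screening points are deleted.

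**High dimensions.** The dimension of our examples grows with $T$ or is infinite. For the squared exponential kernel on a box of fixed dimension, [5] rules out a polynomial gap. We do not know whether one can occur for a stationary kernel on an entire box of growing dimension. The exact logarithmic factors in Corollary 4.3 also remain open.

**Computing the target.** Theorem 4.1 assumes the exact posterior expectation of the maximum and exact minimization in (5). We make no claim about their computational cost, or about replacing the expectation by its independence approximation.

## 6 Conclusion

We studied the strategies obtained by varying the estimate of the maximum in EST. On some correctly specified priors, even an oracle estimate leaves the regret at order $\sqrt{T\gamma_T\log|\mathfrak X|}$, nearly a factor $\gamma_T$ above the optimum. A variance-scaled version of EST never loses more than this factor, up to logarithms. A polynomially better guarantee for all priors requires a different selection rule.

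## Supplement

### A.1 Proofs from Section 3

*Proof (Lemma 3.2).* We use induction on $t$. Suppose that the earlier queries avoid the cube. The regression formulas are those of Gaussian conditioning with these queries treated as a fixed design. Under that conditional law, $\mu$ is a linear function of $x$, and $\sigma$ is the norm of the inner product $\operatorname{Cov}(f(x),f(x'))$. The $m$ cube coordinates of $\theta$ remain standard normal and independent of all other coordinates.

Consider $x=z+v$ with $z\in\mathfrak Z$ and $v\in\mathfrak C$. Then
$$\mu(x)=\mu(z),\qquad\sigma^2(x)=\sigma^2(z)+s^2.$$
We compare $x$ with two pairs of candidates. In each pair, the two means average to $\mu(x)$.

The first pair is $z\pm\frac s2e_1$. By the parallelogram law,
$$\tfrac12\big[\sigma(z+\tfrac s2e_1)+\sigma(z-\tfrac s2e_1)\big]\le\sqrt{\sigma^2(z)+s^2/4}<\sigma(x).\tag{9}$$

For the second pair, choose a screen coordinate $i$ that is nonzero in at most $(t-1)/D$ earlier queries. Given the data and all other coordinates of $\theta$, the variance of $\theta_i$ is at least
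$$\frac1{1+4s^2(t-1)/D}\ge\frac12.$$
Since $f(z)$ is a function of those other coordinates, the variance of $\theta_i$ given the data and $f(z)$ is also at least $1/2$. We can thus write $2se_i=az+p$ with $a\in\mathbb R$, where $p$ is orthogonal to $z$ in the covariance inner product and $\sigma^2(p)\ge2s^2$. By orthogonality, $\sigma(z\pm2se_i)=\sigma((1\pm a)z+p)$. The triangle inequality gives
$$\tfrac12\big[\sigma(z+2se_i)+\sigma(z-2se_i)\big]\ge\sigma(z+p)\ge\sqrt{\sigma^2(z)+2s^2}>\sigma(x).\tag{10}$$

If $\lambda_t<0$, then (9) shows that $x$ does not maximize $\mu+\lambda_t\sigma$. If $\lambda_t>0$, then (10) shows the same. If $\lambda_t=0$ and $x$ maximizes $\mu$, then both points $z\pm2se_i$ also maximize $\mu$. One of them has larger variance than $x$ by (10), so $x$ is not selected. ∎

*Proof (Lemma 3.3).* Let $\theta'$ denote the cube coordinates of $\theta$. Then
$$\xi/s=2\max_{i\le D}|\theta_i|-\|\theta'\|_1/\sqrt m.$$
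Its mean is at most $2\sqrt{2\log(2D)}-\sqrt{2m/\pi}\le-\sqrt m/2$. It is a $\sqrt5$-Lipschitz function of $\theta$, so for $u\ge0$,
$$\Pr[\xi/s>u]\le e^{-(u+\sqrt m/2)^2/10}\le e^{-m/40}e^{-u^2/10}.$$
Integrating over $u$ gives the second claim, since $\sqrt{10\pi}/2<3$. ∎

*Proof (Lemma 3.4).* We combine a gap-dependent argument, as in [15], with the isolation argument of [16].

Run GP-UCB with $\lambda=4\sqrt m$. The inequalities $|f-\mu_{t-1}|\le\lambda\sigma_{t-1}$ hold at all points and in all rounds, except with probability at most $T2^me^{-8m}\le e^{-6m}$. By Cauchy–Schwarz, the exceptional event contributes $O(T\sqrt m\,e^{-3m})=O(1)$ to the regret.

Outside that event, the regret $r_t$ of round $t$ is at most $2\lambda\sigma_{t-1}(x_t)$. By (1),
$$\sum_tr_t^2\le S:=192\,m(1+\gamma_T).$$
Let $\Delta$ be the difference between the two largest values of $f$. Every nonzero $r_t$ is at least $\Delta$, so
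$$\sum_tr_t\le\min\{\sqrt{TS},\,S/\Delta\}\le S\min\{T,\,1/\Delta\}.$$

Put $\Delta_i=\max_{v_i=1}f(v)-\max_{v_i=-1}f(v)$. The two best points differ in some coordinate $i$, and for that coordinate $\Delta=|\Delta_i|$. For each fixed $i$, given $h$ and the other coordinates of $\theta$, the variable $\Delta_i$ equals $2w\theta_i$ plus a constant. A union bound gives $\Pr[\Delta\le u]\le mu/w$. Hence
$$\mathbb E\min\{T,1/\Delta\}\le1+\int_1^T\frac m{wa}\,da=1+\frac mw\log T.$$
Since $w\le1$, the lemma follows. ∎

### A.2 Proof from Section 4

*Proof (Lemma 4.2).* The proof is a change of measure in the tradition of [17], with the law of $f$ weighted by the regret. By conditioning on its randomness, we may assume that the strategy is deterministic. Let $\kappa$ be the minimum in the statement, and put
$$H=1+\delta/\rho,\qquad\Lambda=8\log(2H)>1,\qquad g=f-\mu.$$
Throughout, $\mu$ and $\sigma$ refer to the given law of $f$ and are not updated.

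*Stopping.* Let $\tau$ be the first round with
$$\sum_{i\le\tau}\big(\sigma^2(x_i)+1/t\big)\ge1/\Lambda.$$
Then $\tau\le t$ and $\sum_{i<\tau}\sigma^2(x_i)\le1/\Lambda$. The point $x_i$ is chosen before $y_i$ is seen. Thus $\tau-1$ is a stopping time, and the record $(y_1,\dots,y_{\tau-1})$ determines $x_1,\dots,x_\tau$.

Let $\mathbb E_0$ denote expectation over the record when the objective is the fixed function $\mu$. Under this law, the residuals $\eta_i=y_i-\mu(x_i)$ are fresh standard normals. When the objective is $f$, the record has density $e^{A-B/2}$ relative to this law, where
$$A=\sum_{i<\tau}\eta_ig(x_i),\qquad B=\sum_{i<\tau}g(x_i)^2.$$
Let $\mathbb E_f$ denote expectation over $f$ with the record held fixed, and put $W=\sum_{i\le\tau}(\max f-f(x_i))$. Regrets are nonnegative, so
$$\mathrm{BR}_t\ge\mathbb E_0\,\mathbb E_f\big[We^{A-B/2}\big].\tag{11}$$

*Weighting by the regret.* Fix a record. By the definitions of $\kappa$ and $\tau$,
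$$\mathbb E_fW=\sum_{i\le\tau}\big(\bar m-\mu(x_i)\big)\ge\kappa/\Lambda.$$
Each summand of $W$ has mean at least $\rho$. It is the maximum of a GP with variances at most $\delta^2$, so its own variance is at most $\delta^2$. Its $L^2$ norm is therefore at most $H$ times its mean. Minkowski's inequality gives $(\mathbb E_fW^2)^{1/2}\le H\,\mathbb E_fW$.

Define $\tilde{\mathbb E}[Y]=\mathbb E_f[WY]/\mathbb E_fW$. Let $Z$ be any function of $f$ that is standard normal under $\mathbb E_f$. By Jensen's inequality and Cauchy–Schwarz,
$$\exp\big(\tilde{\mathbb E}Z^2/8\big)\le\tilde{\mathbb E}e^{Z^2/8}\le H\big(\mathbb E_fe^{Z^2/4}\big)^{1/2}=2^{1/4}H.$$
Hence $\tilde{\mathbb E}Z^2\le\Lambda$.

For the fixed record, $A$ and each $g(x_i)$ are centered Gaussians under $\mathbb E_f$. Writing $v=\mathbb E_fA^2$, we obtain
$$\tilde{\mathbb E}B\le\Lambda\sum_{i<\tau}\sigma^2(x_i)\le1,\qquad|\tilde{\mathbb E}A|\le\sqrt{\Lambda v}.$$
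Jensen's inequality under $\tilde{\mathbb E}$ now yields
$$\mathbb E_f\big[We^{A-B/2}\big]\ge\frac\kappa\Lambda\exp\Big(-\sqrt{\Lambda v}-\frac12\Big).\tag{12}$$

*Averaging over the record.* For fixed $f$, the sum $A$ is a martingale stopped at a bounded time under $\mathbb E_0$, so $\mathbb E_0A^2=\mathbb E_0B$. By Fubini's theorem,
$$\mathbb E_0v=\mathbb E_0\sum_{i<\tau}\sigma^2(x_i)\le1/\Lambda.$$
Thus $\mathbb E_0\sqrt{\Lambda v}\le1$. Combining (11) and (12) with one more use of Jensen's inequality gives $\mathrm{BR}_t\ge e^{-3/2}\kappa/\Lambda$. The lemma follows because $8e^{3/2}<36$. ∎
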